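# Do mini-batches hide the local model from an eavesdropper?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Neglia showed that an eavesdropper can recover a client's optimal local model exactly from $d+1$ rounds of FedAvg on a least squares problem with $d$ features, provided that the client uses its full batch. For smaller batches, only approximate reconstruction was known. We show that exact reconstruction remains possible for every batch size dividing the number $m$ of local samples and for any number of local epochs. The client may secretly reshuffle its data at every round, and the learning rate may be unknown. We assume that the data and the broadcast models have densities and that $m$ is at least a constant multiple of $d$. At a constant learning rate, polynomially many rounds determine the local model. If the rate is changed once by a known generic factor, $O(m)$ rounds suffice. This order is optimal, as every adversary needs $m-O(\log m)$ rounds. These guarantees concern the number of rounds: the attack itself takes exponential time.

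## 1 Introduction

In federated learning (FL) [1], clients keep their data and send only model updates, but the updates can reveal a great deal. For ReLU networks, a whole batch can sometimes be recovered exactly from its gradient, by a passive observer [2, 3] or by a server that forges the model [4]. FedAvg is harder to invert, because each update composes many gradient steps on batches that the adversary does not see. The attack on FedAvg in [5] relies on numerical optimization and has no guarantee of exactness.

Xu and Neglia [6] proposed another target: the model that minimizes the client's own loss. For least squares with full batches, they recover it exactly from $d+1$ rounds [6, Obs. 1], and they give an $\Omega(d)$ lower bound [6, Obs. 2]. Driouich et al. [7, Props. 1–3] and Diana et al. [8, Thm. 1, Props. 2–3] developed the attack further. In all three works, exactness requires the full batch. Mini-batching is modelled as additive noise, and the error bounds of [7, 8] decay as $n^{-1/2}$ after $n$ rounds. For Gaussian noise, the error indeed never vanishes [6, Obs. 6].

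In this paper, we remove the full-batch hypothesis and keep exactness. The perturbation caused by mini-batches is determined by the dataset and by a choice among finitely many shuffles, and the adversary can solve for it.

First, we prove that $O(m)$ rounds leave finitely many candidates for the local model. Polynomially many further rounds eliminate the wrong ones, and a single further round does so if it uses a different, generic learning rate. Second, we prove that $m-O(\log m)$ rounds are necessary, even for an adversary who knows the shuffles (Sec. 3.1). Third, we treat clients who do not reshuffle (Sec. 3.2).

Several ideas come from elsewhere. Identifying parameters from finitely many generic experiments goes back at least to Sontag [9]. Boutin and Kemper [10] recover the labels of unlabelled distances by showing that only trivial relabellings preserve a polynomial relation. We follow their strategy with new relations among the update maps. The elimination step is an Occam argument [11], and the lower bound adapts Odlyzko's counting of points in a subspace [12].

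## 2 Motivation

Client $c$ holds samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,m$, with design matrix $\mathbf X$ and label vector $\mathbf y$. Throughout, $m>d\ge2$. When $\mathbf X$ has rank $d$, the local loss and the local model are

$$\mathcal L_c(\theta)=\frac1m\|\mathbf X\theta-\mathbf y\|^2,\qquad \theta_c^*=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf y .$$

The local model depends on one client only, which makes it a good starting point for attribute inference and related attacks [6–8].

With full batches, the client applies the same affine map at every round, and $\theta_c^*$ is its fixed point. The attack of [6] interpolates this map. Mini-batches defeat both steps. The map changes secretly from round to round, so the adversary typically sees each map at one point only. Moreover, its fixed point lies on a limit cycle of the incremental gradient method and generally differs from $\theta_c^*$ (see, e.g., [13]). One might therefore hope that mini-batches rule out exact reconstruction.

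## 3 Local model reconstruction

The batch size $B$ divides $m$, and $K=m/B\ge2$. A *split* is an ordered partition $\pi=(b_0,\dots,b_{K-1})$ of the samples into batches of size $B$. There are at most $K^m$ splits. We write $\beta_i$ for the index of the batch containing sample $i$. As in [6, Algo. 2], the client forms one split per round and runs $E\ge1$ epochs over it with learning rate $\eta$.

Multiplying every sample by $\sqrt{2\eta/B}$ leaves $\theta_c^*$ unchanged and removes $\eta$ from the problem. Let $D\in\mathbb R^P$, with $P=m(d+1)$, be the rescaled dataset. A step on batch $b$ and a whole local update are the affine maps

$$g_b(\theta)=\theta-\sum_{i\in b}x_i(x_i^T\theta-y_i),\qquad \Phi^D_\pi=(g_{b_{K-1}}\circ\dots\circ g_{b_0})^E. \tag{1}$$

The linear part of $g_b$ is the symmetric matrix $\mathbf G_b=\mathbf I-\sum_{i\in b}x_ix_i^T$. We call $D$ *stable* if every $\mathbf G_b$ is positive definite, which holds when $\eta$ is small enough. If a round uses the rate $\gamma\eta$, the sum in (1) is multiplied by $\gamma$. The update is then polynomial in $\gamma$, and

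$$\Phi^D_{\pi,\gamma}(\theta)=\theta-\gamma E\,\mathbf X^T(\mathbf X\theta-\mathbf y)+O(\gamma^2). \tag{2}$$

The adversary eavesdrops on $n$ rounds, which need not be consecutive. In the $t$-th one, it sees the broadcast model $\theta_t$ and the reply $\Phi^D_{\pi_t,\gamma_t}(\theta_t)$. It knows $m$, $B$, $E$ and the deterministic factors $\gamma_t>0$, which equal $1$ unless stated otherwise. It knows neither $\eta$ nor the splits. As in [6], messages and arithmetic are exact.

**Assumption 1.** The dataset $D$ has a density on $\mathbb R^P$.

**Assumption 2.** Given $D$ and the broadcasts and splits of the earlier observed rounds, $\theta_t$ has a density. The split $\pi_t$ is uniform and independent of all these variables and of $\theta_t$.

The densities are arbitrary and unknown to the adversary. Some diversity of the broadcasts is needed even with full batches, where the interpolation in [6] requires them to be affinely independent.

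Assumption 2 lets $\theta_t$ depend on the client's earlier replies. Its density condition holds in cross-device FedAvg whenever the average defining $\theta_t$ includes a new client whose data are independent of everything else and have a density. Indeed, that client's reply is polynomial in its data, and its derivative in $x_1$ is $E\,\mathbf I$ at the point where all $x_i=0$ and $y_i=1$. The reply then has a density by the first of the following standard facts.

- **(F1)** A nonzero polynomial has a null zero set. If the Jacobian of a rational map has full row rank at one point, then preimages of null sets are null.
- **(F2)** A polynomial map $\mathbb R^P\to\mathbb R^P$ sends null sets to null sets, and its critical values form a null set (Sard). If its components have degree at most $\Delta$, every regular value has at most $\Delta^P$ preimages (Bézout).
- **(F3)** Sets defined by polynomial inequalities and quantifiers are semialgebraic. A semialgebraic set is null if and only if its interior is empty, and a null semialgebraic subset of $\mathbb R$ is finite [14].

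Under the two assumptions, $(D,\theta_1,\dots,\theta_n)$ has a joint density, so it avoids any given null set almost surely.

### 3.1 Exact model reconstruction with reshuffled mini-batches

The attack is given in Algo. 1. It can be carried out by quantifier elimination, and its output always contains $\theta_c^*$.

---
**Algorithm 1** Local model reconstruction from mini-batch updates

1. For each sequence of splits $(\sigma_1,\dots,\sigma_n)$, find the datasets $D'\in\mathbb R^P$ for which $\Phi^{D'}_{\sigma_t,\gamma_t}(\theta_t)$ equals the $t$-th reply for every $t$. Call them *candidates*.
2. Return the set of least squares minimizers of all candidates.
---

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Put $N=\lceil18m+72\ln(8/\delta)\rceil$ and $n_0=2N+1$. Each of the following conclusions holds with probability at least $1-\delta$.*

*(a) After $n_0$ rounds, Algo. 1 returns a finite set containing $\theta_c^*$.*

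*(b) If $K\ge3$, assume $m\ge3d$ and put $\Lambda=2K$. If $K=2$, assume that $m\ge8d$ and that $D$ is stable, keep only stable candidates, and put $\Lambda=2(d+1)^2$. At a constant learning rate, Algo. 1 returns exactly $\{\theta_c^*\}$ after $n_0+n_1$ rounds, where*

$$n_1=\big\lceil\Lambda\big(mn_0\ln K+P\ln(2KE)+\ln(2/\delta)\big)\big\rceil .$$

*For fixed $\delta$, this is $O(\Lambda m^2\log(KE))$ rounds.*

*(c) Suppose that round $n_0+1$ uses the rate $\gamma\eta$, where $\gamma$ lies outside a finite set depending only on $d,m,B,E,N$. Then Algo. 1 returns exactly $\{\theta_c^*\}$ after $n_0+1$ rounds.*

*Proof.* (a) Call a sequence $\omega$ of $n_0$ splits *good* if the Jacobian of the $n_0$ replies with respect to $D$ has rank $P$ for some dataset and some broadcasts. By Lemma 5 in Appendix A, the client's sequence is good with probability at least $1-4e^{-N/72}\ge1-\delta/2$.

Fix a good $\omega$. Select $P$ coordinates of the replies whose Jacobian determinant is a nonzero polynomial in $(D,\theta_1,\dots,\theta_{n_0})$. For almost every choice of broadcasts, it is still a nonzero polynomial in $D$. Fix such broadcasts. For any sequence $\omega'$ of $n_0$ splits, let $f_{\omega'}:\mathbb R^P\to\mathbb R^P$ give the selected coordinates as a function of the dataset. Its components have degree at most $2KE$.

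Let $\mathcal N$ consist of the datasets whose design matrix has rank below $d$ and, in case (b), the exceptional datasets of Lemma 6. This set is null. By (F2), the union $Z$ over all $\omega'$ of $f_{\omega'}(\mathcal N)$ and of the critical values of $f_{\omega'}$ is null. By (F1), so is $f_\omega^{-1}(Z)$. All these conditions are semialgebraic in the dataset and the broadcasts, so Fubini's theorem gives $f_\omega(D)\notin Z$ almost surely.

Every candidate solves $f_{\omega'}(D')=f_\omega(D)$ for some $\omega'$. Hence no candidate lies in $\mathcal N$, and by (F2) the number of candidates is at most

$$L=K^{mn_0}(2KE)^P .$$

(b) Condition on $D$ and the first $n_0$ rounds, and let $D'$ be a candidate with the wrong local model. By Lemma 6, at least a fraction $1/\Lambda$ of the splits $\pi$ satisfy $\Phi^D_\pi\ne\Phi^{D'}_\sigma$ for every split $\sigma$. Two different affine maps agree only on a null set. Therefore, whenever the client draws such a split, $D'$ is eliminated almost surely. The probability that some wrong candidate survives $n_1$ further rounds is at most $Le^{-n_1/\Lambda}\le\delta/2$.

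(c) Let $D'$ be one of the finitely many wrong candidates left after $n_0$ rounds. For all splits $\pi,\sigma$, the difference $\Phi^D_{\pi,\gamma}(\theta)-\Phi^{D'}_{\sigma,\gamma}(\theta)$ is a nonzero polynomial in $(\theta,\gamma)$. Indeed, by (2), the two coefficients of $\gamma$ vanish at different values of $\theta$.

Consider the set of $(D,\theta_1,\dots,\theta_{n_0+1},\gamma)$ for which a wrong candidate survives, for some good $\omega$ and some last split. It is null by the above, and semialgebraic by (F3). The values of $\gamma$ whose section has nonempty interior form a semialgebraic set, which is null by Fubini's theorem and hence finite. For every other $\gamma$, the section is null and is avoided almost surely. $\square$

The situation in (c) is natural, since FedAvg with several local steps generally needs a decaying learning rate to converge to the optimum on heterogeneous data [15]. We now show that the dependence on $m$ cannot be avoided.

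**Theorem 2.** *Let Assumptions 1 and 2 hold, let $n<m$, and let the factors $\gamma_t>0$ be arbitrary. Suppose that the adversary is also told $\eta$ and all the splits. Any finite list of models that it computes from $n$ rounds contains $\theta_c^*$ with probability at most $2m^2e^{-(m-n)/8}$.*

*Proof.* Choose $s>0$ such that $a_t=1-\gamma_tBs^2\in(0,1)$ for all $t$. From the split of round $t$, form the vectors $r_t^{\pm}=(a_t^{\pm\beta_i})_{i\le m}$. We first show that each of the families $(r_t^+)_{t\le n}$ and $(r_t^-)_{t\le n}$ is likely to be linearly independent.

Put $q=m-n$, and let $V\subset\mathbb R^m$ be a subspace of dimension at most $n$. There is a set $J$ of $q$ coordinates that are determined on $V$ by the remaining ones. Given $(\beta_i)_{i\notin J}$, the assignment of $J$ to the free places in the batches is uniform, and at most one assignment puts $r_t^+$ in $V$.

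By Hoeffding's inequality for sampling without replacement [16], a given batch contains more than $3q/4$ elements of $J$ with probability at most $e^{-q/8}$. If no batch does, some union of batches contains $j\in[q/4,3q/4]$ elements of $J$. There are then at least $\binom qj\ge2^{q/4}\ge e^{q/8}$ assignments. Thus $\Pr[r_t^+\in V]\le(K+1)e^{-q/8}$, and the same holds for $r_t^-$. Take $V$ to be the span of the earlier vectors. Both families are then independent except with probability $2n(K+1)e^{-q/8}\le2m^2e^{-q/8}$.

Fix splits for which both families are independent. Choose $\mathbf Z\in\mathbb R^{m\times(d-1)}$ such that $[\mathbf 1,\mathbf Z]$ has rank $d$ and some column $z$ of $\mathbf Z$ lies outside the span of the $r_t^-$. Consider the point

$$\mathbf X=[s\mathbf 1,\varepsilon\mathbf Z],\qquad \mathbf y=0,\qquad \theta_1=\dots=\theta_n=e_1 .$$

At $\varepsilon=0$, every step of round $t$ multiplies the first coordinate by $a_t$ and fixes the others. Differentiate with respect to $\mathbf y$ and the last $d-1$ columns of $\mathbf X$. To first order, coordinate $j\ge2$ of reply $t$ depends only on column $j$, with gradient a nonzero multiple of $r_t^+$. Coordinate $1$ depends only on $\mathbf y$, with gradient a nonzero multiple of $r_t^-$. These $nd$ gradients and the functional $\dot{\mathbf y}\mapsto z^T\dot{\mathbf y}$ are linearly independent, and they remain so for small $\varepsilon\ne0$.

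For such $\varepsilon$, the differential of $\theta_c^*$ is $(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\dot{\mathbf y}$, whose row space contains that functional. Hence, for some coordinate $j$, the map

$$(D,\text{broadcasts})\mapsto(\text{broadcasts},\text{replies},\theta_c^*[j])$$

has a Jacobian of full row rank at this point. By (F1), its output has a density conditionally on the splits. The adversary allows finitely many values of $\theta_c^*[j]$ for each transcript, which describes a null set. It therefore succeeds with probability zero on these splits. $\square$

Theorems 1 and 2 together show that $\Theta(m)$ rounds are necessary and sufficient for a finite list, and for exact reconstruction with one generic change of learning rate. Passing from one batch to two thus raises the cost of exact reconstruction from $d+1$ rounds to at least $m-O(\log m)$.

### 3.2 Clients that do not reshuffle

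Theorem 1(b) depends on reshuffling. If the client keeps one split, the outcome is decided by the learning rate schedule.

**Observation 3.** *Suppose that the client uses the same split $\pi$ in every round.*

*(a) At a constant learning rate, for almost every $\mathbf X$ and every $\mathbf y$, no number of rounds determines $\theta_c^*$.*

*(b) Suppose that the factors $\gamma_t$ are pairwise distinct and that the broadcasts have a joint density. For every dataset whose design matrix has rank $d$, almost surely, $KE(d+1)$ rounds yield $\theta_c^*$ in $O((KEd)^3)$ operations.*

*Proof.* (a) For almost every $\mathbf X$, the map $\Phi^D_\pi$ has a unique fixed point $\mathbf R\mathbf y$, where $\mathbf R$ is rational in $\mathbf X$. A model that fits all samples is fixed by every step, so $\mathbf R\mathbf X=\mathbf I$. Adding $z-\mathbf X\mathbf Rz$ to $\mathbf y$ therefore leaves $\Phi^D_\pi$ unchanged, while it moves $\theta_c^*$ by $\big((\mathbf X^T\mathbf X)^{-1}\mathbf X^T-\mathbf R\big)z$.

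This matrix is nonzero for almost every $\mathbf X$. To see it, give the feature vector $e_1/2$ to two samples in different batches, give $e_2,\dots,e_d$ to one sample each, and set the rest to zero. Then $\theta_c^*[1]$ weights the two labels equally, whereas the fixed point weights them in the ratio $3:4$.

(b) Write $\theta-\Phi^D_{\pi,\gamma}(\theta)=\sum_{k=1}^{KE}\gamma^k\mathbf C_k\binom{\theta}{-1}$. The rounds give a square linear system for the matrices $\mathbf C_k$, and its determinant is polynomial in the broadcasts. If each of $d+1$ affinely independent models is broadcast $KE$ times, the system reduces to invertible Vandermonde blocks. It is therefore invertible almost surely. By (2), $\mathbf C_1=E\,\mathbf X^T[\mathbf X,\mathbf y]$, which gives $\theta_c^*$. $\square$

## 4 Conclusion

Secretly reshuffled mini-batches delay the exact reconstruction of a least squares local model, but they do not prevent it. Three questions remain open. At a constant learning rate, our upper bound is polynomial in $m$ while our lower bound is linear. Algo. 1 takes exponential time and uses exact messages, and we do not know whether it has an efficient or numerically robust counterpart. Finally, Assumption 1 excludes categorical features and a constant intercept column, which the full-batch result of [6] allows.

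## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[2] D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.

[3] Q. Li, L. Luo, A. Gini, C. Ji, Z. Hu, X. Li, C. Fang, J. Shi, and X. Hu. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260, 2024.

[4] F. Diana, C. Xu, A. Nusser, and G. Neglia. No more guessing: A verifiable gradient inversion attack in federated learning. arXiv:2604.15063, 2026.

[5] D. I. Dimitrov, M. Balunović, N. Konstantinov, and M. Vechev. Data leakage in federated averaging. *Transactions on Machine Learning Research*, 2022.

[6] C. Xu and G. Neglia. What else is leaked when eavesdropping federated learning? *CCS Workshop on Privacy Preserving Machine Learning*, 2021.

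[7] I. Driouich, C. Xu, G. Neglia, F. Giroire, and E. Thomas. Local model reconstruction attacks in federated learning and their uses. arXiv:2210.16205, 2022.

[8] F. Diana, O. Marfoq, C. Xu, G. Neglia, F. Giroire, and E. Thomas. Attribute inference attacks for federated regression tasks. *AAAI*, 2025. arXiv:2411.12697.

[9] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

[10] M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32, 2004.

[11] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[12] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, 47, 1988.

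[13] Z.-Q. Luo. On the convergence of the LMS algorithm with adaptive learning rate for linear feedforward networks. *Neural Computation*, 3, 1991.

[14] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

## A Proofs for Section 3 (Local model reconstruction)

**Lemma 4.** *Let $a\in(0,1)$ and $a'\in(0,1]$ be distinct. For a uniform split, define $r\in\mathbb R^m$ by*

$$r_i=a^{\mathbb 1[\beta_i<\beta_1]}\,(a')^{\mathbb 1[\beta_i>\beta_2]} .$$

*Then $N\ge18m$ independent copies of $r$ span $\mathbb R^m$ with probability at least $1-e^{-N/72}$.*

*Proof.* We claim that $\Pr[r^T\xi\ne0]\ge1/9$ for every $\xi\ne0$.

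Suppose first that $\xi_i\ne\xi_j$ for some $i,j\ge3$. On the event $A=\{\beta_i<\beta_1\le\beta_j\}$, we have $r_i\in\{a,aa'\}$ and $r_j\in\{1,a'\}$, so $r_i\ne r_j$. Exchanging samples $i$ and $j$ maps $A$ injectively into its complement and changes $r^T\xi$. Hence $\Pr[r^T\xi\ne0]\ge\Pr[A]$. By exchangeability and symmetry under reversal of the split,

$$\Pr[A]=\tfrac16\big(1-\Pr[\beta_i=\beta_1=\beta_j]\big)\ge\tfrac18 .$$

Suppose next that $\xi_3=\dots=\xi_m=0$. Then $r^T\xi$ equals $\xi_1+\xi_2$ when $\beta_1\le\beta_2$, and $a'\xi_1+a\xi_2$ otherwise. One of these values is nonzero, and both events have probability at least $1/4$.

Finally, suppose that $\xi_3=\dots=\xi_m=h\ne0$. When $\beta_1=k\le l=\beta_2$,

$$r^T\xi=\xi_1+\xi_2-2h+hB\big[K-(1-a)k-(1-a')(K-1-l)\big].$$

For each $l$, this vanishes for at most one $k$. If $K\ge3$, at least $(K-1)(K-2)/2$ pairs $k<l$ give a nonzero value. Each has probability at least $1/K^2$, for a total of at least $1/9$. If $K=2$, then $B\ge2$. One of the pairs $(0,1)$ and $(1,1)$ gives a nonzero value, and each has probability at least $1/6$. This proves the claim.

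Until the span is full, each copy thus enlarges it with conditional probability at least $1/9$. The failure probability is at most $\Pr[\mathrm{Bin}(N,1/9)\le N/18]\le e^{-N/72}$ by Chernoff's bound. $\square$

**Lemma 5.** *For $N\ge18m$, a sequence of $2N+1$ independent uniform splits is good with probability at least $1-4e^{-N/72}$.*

*Proof.* Write $w_i=(x_i,y_i)$. A step multiplies $(\theta,-1)$ by $\mathbf I-\sum_{i\in b}(x_i,0)w_i^T$. Hence $\Phi^D_\pi(\theta)=\mathbf F_\pi\binom\theta{-1}$, where the $d\times(d+1)$ matrix $\mathbf F_\pi$ is polynomial in the matrices $w_iw_i^T$.

It suffices to find $z_t\in\mathbb R^{d+1}$ such that $D\mapsto(\mathbf F_{\pi_t}z_t)_t$ has an injective differential somewhere. We can then perturb and rescale each $z_t$ to make its last coordinate $-1$. Take $z_t=e_1$ in the first $N$ rounds, $z_t=e_{d+1}$ in the next $N$, and $z_t=e_2$ in the last.

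Let $a_1=1/2$, $a_2=1/3$, and $a_j=1$ for $j\ge3$. Put $\bar w_i=\sqrt{1-a_i}\,e_i$ for $i=1,2$, and $\bar w_i=\mathbf 1$ for $i\ge3$. Consider the dataset $(\bar w_1,\bar w_2,\varepsilon\bar w_3,\dots,\varepsilon\bar w_m)$. Divide the Jacobian columns of the samples $i\ge3$ by $\varepsilon$ and let $\varepsilon\to0$. It is enough to prove that the limit matrix is injective.

For a direction $(v_i)_{i\le m}$, put $\xi_i=\bar w_iv_i^T+v_i\bar w_i^T$. At $\varepsilon=0$ all step matrices are diagonal. By the product rule, the limiting derivative of entry $(j,l)$ of $\mathbf F_\pi$ is

$$-\Big(\sum_{e=1}^Ea_j^{E-e}a_l^{e-1}\Big)\sum_{i=1}^m a_j^{\mathbb 1[\beta_i<\beta_j]}\,a_l^{\mathbb 1[\beta_i>\beta_l]}\;\xi_i[j,l]. \tag{3}$$

Consider four kinds of entries: $(2,1)$, then $(j,1)$ for $3\le j\le d$, then $(1,d+1)$, and $(2,d+1)$. Each kind has one coefficient vector in (3). Up to exchanging samples 1 and 2 or reversing the split, it is of the form in Lemma 4. With probability at least $1-4e^{-N/72}$, all four families of $N$ vectors span $\mathbb R^m$. Since $\xi_i$ is symmetric, a direction in the kernel then satisfies, for all $i$,

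$$\xi_i[1,j]=0\quad(2\le j\le d+1),\qquad \xi_i[2,d+1]=0 .$$

For $i\ge3$, these equations read $v_i[j]=-v_i[1]$ and $v_i[2]+v_i[d+1]=0$, so $v_i=0$. For $i=1$, they give $v_1[j]=0$ for $j\ge2$. Entry $(1,1)$ now involves sample 1 only, so $v_1=0$. For $i=2$, they give $v_2[1]=v_2[d+1]=0$. The entries $(j,2)$ of the last round, $2\le j\le d$, then give $v_2=0$. $\square$

**Lemma 6.** *Let $K,m,\Lambda$ be as in Theorem 1(b). There is a nonzero polynomial on $\mathbb R^P$ with the following property. Let $D$ and $D'$ lie outside its zero set, have different local models, and be stable if $K=2$. Then at least a fraction $1/\Lambda$ of the splits $\pi$ satisfy $\Phi^D_\pi\ne\Phi^{D'}_\sigma$ for every split $\sigma$.*

*Proof.* *Generic* means outside the zero set of a nonzero polynomial that depends only on $d,m,B,E$. The proof involves finitely many rational identities in a single dataset. We may thus require that any of them that holds at a generic dataset holds identically, and so also for complex datasets.

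We test identities on *diagonal* datasets, in which every $x_i$ is a multiple of a coordinate vector. A sample $(se_j,y)$ that is the only one on axis $j$ in its batch acts on coordinate $j$ by $t\mapsto(1-s^2)t+sy$. Over $\mathbb C$, this can be any affine map with slope different from $1$. Samples that are not mentioned are zero.

For $\sigma=(b_0,\dots,b_{K-1})$, let $S\sigma=(b_1,\dots,b_{K-1},b_0)$, and let $\bar\sigma$ be the reverse of $\sigma$. The *class* of $\sigma$ consists of its cyclic shifts and their reverses. For $K\ge3$, it has $2K$ elements. Let $\mathbf W_\sigma=\mathbf G_{b_{K-1}}\cdots\mathbf G_{b_0}$, so that $\mathbf M_\sigma=\mathbf W_\sigma^E$ is the linear part of $\Phi_\sigma$. Then $\mathbf M_{\bar\sigma}=\mathbf M_\sigma^T$, and the matrices of one class share a characteristic polynomial.

For generic data, $\mathbf X$ has rank $d$ and each $\mathbf M_\sigma$ has $d$ distinct eigenvalues outside $\{0,1,-1\}$, as a diagonal dataset with one sample per axis shows. In particular, every $g_b$ is invertible and $\Phi_\sigma$ has a unique fixed point $p_\sigma$. The splits $\sigma$ and $\overline{S\sigma}$ begin with the same batch. Its map $g$ satisfies

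$$g\circ\Phi_\sigma=\Phi_{S\sigma}\circ g,\qquad g\circ\Phi_{\overline{S\sigma}}=\Phi_{\bar\sigma}\circ g, \tag{4}$$

and therefore

$$g(p_\sigma)=p_{S\sigma},\qquad g(p_{\overline{S\sigma}})=p_{\bar\sigma}. \tag{5}$$

We say that $\pi$ is *matched* to $\sigma$ if $\Phi^D_\pi=\Phi^{D'}_\sigma$.

*Step 1: linear parts.* We show two facts for generic data. First, $\mathbf M_\sigma=\mathbf M_\tau$ implies $\sigma=\tau$. Second, for $K\ge3$, if $\mathbf M_\sigma$ and $\mathbf M_\tau$ have the same characteristic polynomial, then $\sigma$ and $\tau$ are in the same class.

By genericity, either equality holds identically. Near the zero dataset, $\mathbf W_\sigma$ is the principal $E$-th root of $\mathbf M_\sigma$. We thus get $\mathbf W_\sigma\equiv\mathbf W_\tau$ in the first case and $\operatorname{tr}\mathbf W_\sigma\equiv\operatorname{tr}\mathbf W_\tau$ in the second.

Keep only samples $i$ and $j$. The degree-four part of $\mathbf W_\sigma$ is $x_jx_j^Tx_ix_i^T$, its transpose, or zero, according to whether $\beta_i<\beta_j$, $\beta_i>\beta_j$, or $\beta_i=\beta_j$. As $d\ge2$, these are different, which proves the first fact.

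The trace likewise shows whether $i$ and $j$ share a batch, so it determines the set of batches. Now keep one sample per batch. Up to sign, the top-degree part of the trace is the product of the inner products of cyclically consecutive samples. These factors are irreducible for $d\ge2$, so they determine the cyclic order up to reversal. This proves the second fact.

It follows that matches are unique and that distinct splits have distinct matches. Also, if $\pi$ and $\bar\pi$ are both matched, their matches are reverses of each other.

*Step 2: for $K\ge3$ and generic data, (4) determines the affine map $g$.* Put $u=p_\sigma-p_{\overline{S\sigma}}$. Any affine solution of (4) satisfies (5), so its linear part sends $\mathbf M_\sigma^ju$ to $\mathbf M_{S\sigma}^j(p_{S\sigma}-p_{\bar\sigma})$ for every $j\ge0$. It remains to find one dataset for which $u,\mathbf M_\sigma u,\dots,\mathbf M_\sigma^{d-1}u$ is a basis.

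The batches after the first contain $m-B\ge2d$ samples. List them by cycling through these $K-1\ge2$ batches, and pair consecutive samples. This gives $d$ disjoint pairs, each meeting two batches. Put one pair on each axis, acting by two contractions with different fixed points, and choose the slopes so that the diagonal entries of $\mathbf M_\sigma$ are distinct. The splits $\sigma$ and $\overline{S\sigma}$ order each pair oppositely, so no coordinate of $u$ vanishes. Vandermonde's determinant gives the claim.

*Step 3: for $K\ge3$, a fully matched class is matched in order.* Suppose that every split in the class of $\pi$ is matched, and let $\sigma_k$ be the match of $S^k\pi$, with indices modulo $K$. By Step 1, the match of $\overline{S^k\pi}$ is $\bar\sigma_k$, and the $2K$ splits $\sigma_k,\bar\sigma_k$ are distinct and form a class. We claim that

$$\sigma_{k+1}=S\sigma_k\quad\text{for all }k. \tag{6}$$

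Let $g_k$ be the map of batch $k$ of $\pi$ under $D$, with linear part $\mathbf G_k$. With the matrices $\mathbf M$ and the points $p$ computed from $D'$, equations (4) and (5) for $D$ give

$$\mathbf G_k\mathbf M_{\sigma_k}=\mathbf M_{\sigma_{k+1}}\mathbf G_k,\qquad g_k(p_{\sigma_k})=p_{\sigma_{k+1}},\qquad g_k(p_{\bar\sigma_{k+1}})=p_{\bar\sigma_k}. \tag{7}$$

*Case $B\ge2$.* Let $\mu$ be an eigenvalue, and let $\ell_k$ be a left eigenvector of $\mathbf M_{\sigma_k}$ for $\mu$. Since $\mu$ is simple, (7) gives $\ell_{k+1}\mathbf G_k=\alpha_k\ell_k$ for scalars $\alpha_k$. Moreover, $\mu=\prod_k\alpha_k^E$, because $\mathbf M_{\sigma_0}=(\mathbf G_{K-1}\cdots\mathbf G_0)^E$. Subtract the last two equations in (7), apply $\ell_{k+1}$, and multiply over $k$. This yields

$$\prod_k\big[\ell_{k+1}(p_{\sigma_{k+1}}-p_{\bar\sigma_k})\big]^E=\mu\prod_k\big[\ell_k(p_{\sigma_k}-p_{\bar\sigma_{k+1}})\big]^E. \tag{8}$$

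This relation involves only $D'$, and it amounts to finitely many rational identities. Indeed, the rows of $\operatorname{adj}(\mu\mathbf I-\mathbf M_{\sigma_k})$ are multiples of $\ell_k$ and are not all zero. Substituting any choice of rows turns (8) into a polynomial equation in $\mu$. It holds at all $d$ eigenvalues exactly when its remainder modulo the characteristic polynomial vanishes. As $D'$ is generic, (8) holds for every complex dataset for which the eigenvalues of this class are distinct and different from $1$.

Assign a variable $t_\sigma$ to each split $\sigma$ of the class. Each batch $b$ begins exactly two of these splits and ends exactly two. Put one sample of $b$ on axis 1, acting by the affine map that sends $t_\sigma$ to $t_{S\sigma}$ for both splits $\sigma$ that begin with $b$. Its slope is $\pm\nu_b/\nu_b'$, where $\nu_b$ is the difference of the two variables whose splits end with $b$, and $\nu'_b$ is the difference of the two whose splits begin with $b$.

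Since $K\ge3$, the two splits that begin with $b$ end with different batches. Hence the $2K$ linear forms $\nu_b,\nu_b'$ are pairwise non-proportional. The eigenvalue on axis 1 is $\mu=\pm\prod_b(\nu_b/\nu_b')^E$. For generic values of the variables, $\mu$ and all the slopes differ from $1$, and $p_\sigma[1]=t_\sigma$. There remain $m-K\ge d-1$ samples. Put one on each other axis so that the eigenvalues are distinct and different from $1$.

With $\ell_k=e_1^T$, relation (8) becomes the polynomial identity

$$\prod_b(\nu'_b)^E\prod_k(t_{\sigma_{k+1}}-t_{\bar\sigma_k})^E=\pm\prod_b\nu_b^E\prod_k(t_{\sigma_k}-t_{\bar\sigma_{k+1}})^E .$$

By unique factorization, the $K$ forms $t_{\sigma_{k+1}}-t_{\bar\sigma_k}$ are the forms $\nu_b$, up to sign and order. So $\sigma_{k+1}$ and $\bar\sigma_k$ end with the same batch. The only other split in the class that ends like $\bar\sigma_k$ is $S\sigma_k$, which proves (6).

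*Case $B=1$.* Here $K=m\ge3d\ge6$. Write $\sigma=\sigma_k$ and $\tau=\sigma_{k+1}$. The map $g_k$ moves every point along one fixed direction. By (7), the vectors $p_\tau-p_\sigma$ and $p_{\bar\tau}-p_{\bar\sigma}$ are linearly dependent for $D'$, hence identically.

We show that this is impossible if $\sigma$ and $\tau$ order some pair of samples differently and also give different middle elements to a disjoint triple. Put the pair on axis 1 and the triple on axis 2, acting by $t\mapsto t/2+h_i$ with distinct $h_i$. Put one contracting sample on each other axis. The first coordinates of the two vectors are nonzero and sum to zero. If a split $\rho$ orders the triple as $(i,j,l)$, then

$$p_\rho[2]+p_{\bar\rho}[2]=\tfrac17\big(10(h_i+h_j+h_l)-2h_j\big).$$

The second coordinates thus have a nonzero sum, and the two vectors are independent.

Now $\tau$ equals $S^j\sigma$ or $\overline{S^j\sigma}$ for some $1\le j<m$. Cut $\sigma$ into two parts after its first $j$ samples. In both cases, every triple that meets both parts changes its middle element. If $\tau=\overline{S^j\sigma}$, take a pair inside the larger part. If $\tau=S^j\sigma$ with $2\le j\le m-2$, take a pair that meets both parts. The chosen pair changes order, and the remaining samples contain a triple that meets both parts. Both cases are excluded, so $\sigma_{k+1}=S^{\pm1}\sigma_k$. The sign is the same for all $k$, since $\sigma_{k+2}\ne\sigma_k$.

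Suppose that the sign is negative, and let $g'$ be the map of the last batch of $\sigma_k$ under $D'$. By (4) for $D'$ and $\sigma_{k+1}$, the inverse of $g'$ solves (4) for $D$ and $S^k\pi$. Step 2 gives $g_k=(g')^{-1}$. Composing over $k$ yields $\mathbf M_{\sigma_0}=\mathbf M_{\sigma_0}^{-1}$, which is impossible because $\pm1$ are not eigenvalues. This proves (6).

*Step 4: conclusion for $K\ge3$.* If a class is fully matched, then (6) and Step 2 show that batch $k$ of $\pi$ under $D$ and batch $k$ of $\sigma_0$ under $D'$ have the same map $g_k$. Since

$$\sum_k\big(\theta-g_k(\theta)\big)=\mathbf X^T(\mathbf X\theta-\mathbf y),$$

the two datasets have the same local model, contrary to our hypothesis. Every class therefore has an unmatched split among its $2K$ elements.

*Step 5: the case $K=2$.* Let $U(\theta)=\mathbf X^T(\mathbf X\theta-\mathbf y)$ and $\mathbf H=\mathbf X^T\mathbf X$. For $\pi=(b,b')$, put $u=p_\pi-p_{\bar\pi}$ and $z=(p_\pi+p_{\bar\pi})/2$. From $g_b(p_\pi)=p_{\bar\pi}$ and $g_{b'}(p_{\bar\pi})=p_\pi$, we obtain

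$$\mathbf G_bu=u+U(p_{\bar\pi}),\qquad \mathbf G_{b'}u=u-U(p_\pi). \tag{9}$$

The inner product of these two equations gives

$$\|U(z)\|^2+u^T(\mathbf H-\mathbf H^2/4)u=u^T(\mathbf I-\mathbf W_\pi)u. \tag{10}$$

Regard (10) as a linear equation for the $(d+1)^2$ coefficients of the monomials $1$, $z[j]$, $z[j]z[l]$ and $u[j]u[l]$, $j\le l$, on its left side.

Suppose that $\pi$ and $\bar\pi$ are matched. By Step 1, their matches are some $\sigma$ and $\bar\sigma$, so $D$ and $D'$ yield the same $z$ and $u$. By stability, $\mathbf W_\pi$ for $D$ and $\mathbf W_\sigma$ for $D'$ are each a product of two positive definite matrices. They are thus diagonalizable with positive eigenvalues, and they are equal because their $E$-th powers are equal. The coefficients for $D$ and for $D'$ then solve the same equation (10).

We next show that, for generic data, these monomials are linearly independent functions of the split. Put four samples on each axis $j$, with feature vector $se_j$, where $s^2=1/8$, and labels $-2s,-s,s,2s$. As $B\ge4d$, each of them can be assigned freely to either batch. Consider one axis, on which (9) gives $z=(\mathbf G_b-\mathbf G_{b'})u$.

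- If all four samples share a batch, then $z=u=0$.
- If the two positive labels are separated from the two negative ones, then $z=0$ and $u\ne0$.
- If the first batch contains exactly one of the four samples, then $z$ is a fixed nonzero multiple of its label.

Hence $1,z,z^2,u^2$ are linearly independent. Exchanging the batches fixes these functions and negates $u$, so $u$ is independent of them. The assignments on different axes vary independently, so products of these functions over the axes are independent too. This covers all the monomials.

There are thus $(d+1)^2$ splits whose equations (10) form an invertible system for generic $D$. By symmetry, the same is true after any relabelling of the samples. Under a uniformly random relabelling, each of these splits and each of their reverses is uniform. If less than a fraction $1/(2(d+1)^2)$ of all splits were unmatched, a union bound would give a relabelling for which all of them are matched. Then $D$ and $D'$ would have the same polynomial $\|U\|^2$, whose only zero is the local model. This contradiction completes the proof. $\square$
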